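# A short consistency proof for Non-Parametric Isolate-Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Anastasiou and Fryzlewicz for their Non-Parametric Isolate-Detect (NPID) estimator of multiple change-points. The local analysis of the contrast function is replaced by one deterministic inequality, valid in any seminorm, which follows from the arithmetic-geometric mean inequality. The proof keeps the original threshold constants, allows a growing number of change-points, and yields an exponential tail bound for each location error. The original wording needs two qualifications, on the error tolerance and on the expansion parameter; we show by example that neither can be dropped.

**Keywords:** Non-parametric statistics; segmentation; CUSUM; localization rate

## 1 Introduction

This note concerns the theory of offline detection of multiple changes in distribution. The data $X_1,\dots,X_T$ are independent real random variables and, for unknown change-points $0=r_0<r_1<\dots<r_N<r_{N+1}=T$,

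$$X_t\sim F_j,\qquad r_{j-1}<t\le r_j,\qquad j=1,\dots,N+1. \tag{1}$$

We call $(r_{j-1},r_j]$ the $j$th segment. The distribution functions are arbitrary, subject to $F_j\ne F_{j+1}$, and the whole model may vary with $T$.

For a single change-point, Carlstein [6] proposed maximizing a mean-dominant norm of a weighted difference of empirical distribution functions. Dümbgen [8] recast this in terms of random seminorms and obtained the optimal rate. Ferger [9] derived tail bounds for estimators of this type, and Ben Hariz, Wylie and Zhang [4] treated dependent data.

For multiple change-points, Zou et al. [17] analysed a non-parametric likelihood, and Madrid Padilla et al. [11] obtained the optimal rate up to a logarithm with a Kolmogorov-Smirnov contrast. Anastasiou and Fryzlewicz [2] combined Carlstein's contrast with their isolation scheme [1] to obtain NPID. Their Theorem 1 asserts that NPID recovers $N$ and estimates the locations at the single change-point rate. Their proof, which adapts that of [8], is the only one we know of.

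Our proof rests on the following observation (Lemma 1). Split an interval where the contrast is largest, and let $D$ be the distance between the empirical distributions on the two sides. Then any block adjacent to the split is at distance at least $D/2$ from the opposite side. If the split misses the change-point, the block between the two has the same distribution as that opposite side, so the distance must be due to noise. One end of this block is the true change-point, which is not random, and a single maximal inequality therefore controls its length.

Section 2 recalls NPID, states the theorem and compares the proof with earlier ones. Section 3 gives the two examples, and Section 4 discusses scope. The complete proof is in Appendix A. Appendix B extends the result to a weaker reading of its assumption.

## 2 Methodology and Theory

### 2.1 Methodology

**The contrast function.** A mean-dominant norm [6] is a function $L$ on $[0,\infty)^T$ that is permutation invariant, positively homogeneous, subadditive and non-decreasing in each coordinate, has $L(1,\dots,1)=1$, and dominates the arithmetic mean. For bounded $f:\mathbb R\to\mathbb R$, put

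$$\|f\|=L\big(|f(X_1)|,\dots,|f(X_T)|\big).$$

For every realization of the data, this is a seminorm with $\|f\|\le\|f\|_\infty=\sup_u|f(u)|$.

Write $\hat F_I$ for the empirical distribution function of $\{X_t:t\in I\}$. For disjoint index sets $P,Q$ of sizes $p,q\ge1$, let

$$v(P,Q)=\frac{\|\hat F_P-\hat F_Q\|}{\sqrt{1/p+1/q}}.$$

The aggregated CUSUM of [2] at a location $b\in[s,e)$ of the integer interval $[s,e]$ equals $v([s,b],[b+1,e])$. We say that $[s,e]$ *fires* if this contrast exceeds the threshold $\zeta_T$ for some $b$. A change-point $r_j$ is *inside* $[s,e]$ if $s\le r_j<e$.

**The algorithm.** Let $\lambda_T$ be a positive integer. A call of NPID on $[s,e]$ examines two families of intervals alternately, each in order of increasing length:

- the right-expanding intervals $[s,c]$, where $c$ runs through the points $k\lambda_T+1$ in $(s,e)$ and then $e$;
- the left-expanding intervals $[c,e]$, where $c$ runs through the points $T-k\lambda_T$ in $(s,e)$ and then $s$.

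If none fires, the algorithm stops. Otherwise it records a maximizer of the contrast in the first interval that fires. It then calls itself on $[c,e]$ if that interval was the right-expanding $[s,c]$, and on $[s,c]$ if it was the left-expanding $[c,e]$. The first call is on $[1,T]$, and the sorted output is $\hat r_1<\dots<\hat r_{\hat N}$.

### 2.2 Theoretical behaviour of NPID

Let $\delta_j=r_j-r_{j-1}$, $\delta_T=\min_j\delta_j$ and $\Delta_j=F_{j+1}-F_j$. The assumption of [2] is the following.

**(A1)** We have $\delta_T\to\infty$. There are constants $\tilde C_j>0$ and sequences $\gamma_{j,T}>0$ such that, with $\kappa_j=\tilde C_j/\gamma_{j,T}$,

$$\pi_T:=\mathbb P\big(\|\Delta_j\|<\kappa_j\text{ for some }j\le N\big)\to0,$$

and, for a sufficiently large constant $\underline C$,

$$\underline m_T:=\min_{j\le N}\kappa_j\sqrt{\min\{\delta_j,\delta_{j+1}\}}\ge\underline C\sqrt{\log T}.$$

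In [2] the convergence is written for one $j$ at a time, and the inequalities are then used together. For bounded $N$ this makes no difference. For unbounded $N$, Appendix B shows that even $\min_j\mathbb P(\|\Delta_j\|\ge\kappa_j)\ge1/2$ suffices, with only the constants affected.

**Theorem 1.** *Assume (1) and (A1). Run NPID with any mean-dominant norm and with $\lambda_T\le(1-2\theta)\delta_T$, for a fixed $\theta\in(0,1/2)$. Take*

$$C_1\in(4,8],\qquad C_2=\sqrt{\theta/2}-4/\underline C,\qquad C_1\sqrt{\log T}\le\zeta_T<C_2\,\underline m_T .$$

*Then $\hat N=N$ on an event $A_T$ with $\mathbb P(A_T)\ge1-\pi_T-2T^{2-C_1^2/8}\to1$, and for all $j\le N$ and $d>0$,*

$$\mathbb P\big(A_T,\ |\hat r_j-r_j|>d\,\gamma_{j,T}^2\big)\le6\exp\big(-\tilde C_j^2d/256\big). \tag{2}$$

*Consequently,*

$$\mathbb P\Big(\hat N=N,\ \max_{j\le N}|\hat r_j-r_j|/\gamma_{j,T}^2\le d\Big)\xrightarrow[T\to\infty]{}1 \tag{3}$$

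*for every $d\to\infty$ if $N$ is bounded, and in general whenever $\sum_{j\le N}\exp(-\tilde C_j^2d/256)\to0$.*

The choice $\theta=1/3$ gives $\lambda_T\le\delta_T/3$ and $C_2=1/\sqrt6-4/\underline C$. Together with $C_1>4$, these are the choices made in the proof in [2]. The bound $C_1\le8$ costs nothing, since a larger $C_1$ only narrows the range of thresholds. By (2), $|\hat r_j-r_j|/\gamma_{j,T}^2=\mathcal O_P(1)$ for each $j$, however fast $N$ grows.

Two qualifications of the wording in [2] are needed. First, (3) is stated there for "$d\to\infty$" with no rate. If $N\to\infty$ and the $\tilde C_j$ are bounded away from zero, Theorem 1 allows $d$ to be a large multiple of $\log N$. The claim for arbitrarily slow $d$ is false for every estimator (Example 1). Second, the description of the algorithm in [2], unlike the proof, asks only for $\lambda_T<\delta_T$. Theorem 1 covers every fixed fraction of $\delta_T$ below one, but the conclusion can fail for $\lambda_T=\delta_T-1$ (Example 2).

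**Comparison with earlier proofs.** The proof in [2] approximates the contrast by its population version, bounds the error separately at the change-point, and shows that the population contrast decays linearly. Following [8], it then excludes splits near the ends of the interval by an iterated-logarithm bound, expands the weights on the remaining range, and controls the leading term and the remainder by separate maximal inequalities. The argument in [4] likewise proves consistency first and expands the weights afterwards.

Lemma 1 removes the population decay bound, the boundary analysis and the expansion. It also holds for every realization and every interval. This matters because NPID selects its intervals from the data, and the relative position of the change-point in them may tend to 0 or 1. The localization step of [2] is written for a fixed interval, with constants that depend on that position.

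Several ingredients are borrowed. The seminorm viewpoint is from [8]. Step 1 of our proof is a compact form of the isolation induction of [1, 2]. A union bound over all intervals, and the use of the threshold to keep the split away from the ends, are familiar from [1, 3]. Lemma 2 is a standard reverse submartingale argument [12, 15], whose first-moment version is used in [2, 8].

For a Euclidean norm, Lemma 1 follows from the nearest-centroid property of least-squares partitions [10]. We have not found it stated for general seminorms. A different pathwise localization lemma, for the unweighted CUSUM in a Hilbert space and with dependence on the relative position of the change, is given by Bücher and Decker [5, Lemma C.22].

## 3 Examples

Both examples use the maximum norm for $L$.

**Example 1: the tolerance must grow like $\log N$.** The role of $\log N$ is known for changes in the mean [7, 16]; here is a direct argument under (A1). Put $\delta=\lfloor\sqrt T\rfloor$, $N=\delta-1$, $d=\frac12\log N$ and $h=\lfloor2d\rfloor+1$. For $\omega\in\{0,1\}^N$, let $r_j=j\delta+\omega_jh$, and let the segments be alternately Bernoulli$(1/3)$ and Bernoulli$(2/3)$. For large $T$, (A1) holds with $\tilde C_j=1/3$, $\gamma_{j,T}=1$ and $\pi_T\le(2/3)^T$.

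Since $h>2d$, an estimator achieving the event in (3) identifies $\omega$. Draw $\omega$ uniformly. Each $\omega_j$ affects only the block $(j\delta,j\delta+h]$, with likelihood ratio between $2^{-h}$ and $2^h$. Given the data, the $\omega_j$ are therefore independent, and each takes either value with probability at least $2^{-h-1}$. The average probability of success is at most

$$(1-2^{-h-1})^N\le\exp\big(-N^{1-\log2}/4\big)\to0.$$

Hence every estimator violates (3) along some sequence of these models, although $d\to\infty$.

**Example 2: $\lambda_T<\delta_T$ is not enough.** Let $T=3\delta$, with $X_t=1$ for $\delta<t\le2\delta$ and $X_t=0$ otherwise. Then (A1) holds with $\kappa_1=\kappa_2=1$. Take $\lambda_T=\delta-1$ and $\zeta_T=C_1\sqrt{\log T}$, for any $C_1>0$ and large $T$.

The intervals $[1,\delta]$ and $[2\delta+1,3\delta]$ do not fire, and $[1,2\delta-1]$ does. The next call is on $[2\delta-1,3\delta]$. This interval has only two non-zero observations, so all contrasts within it are at most 2. Thus $\hat N=1$, whereas $N=2$.

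## 4 Discussion

Appendix A uses nothing about $L$ except that $\|\cdot\|$ is a seminorm dominated by $\|\cdot\|_\infty$. Theorem 1 therefore holds for every such seminorm, however it depends on the data. The order in which the two families of intervals are interleaved is also immaterial. Like the theorem in [2], our result concerns thresholding with a sufficiently large constant. It does not cover the smaller constants calibrated there by simulation, or the information criterion variant.

## Appendix A. Proof of Theorem 1

We use two classical results.

- The Dvoretzky-Kiefer-Wolfowitz (DKW) inequality [13]: the empirical distribution function $\hat G_n$ of $n$ independent draws from any $F$ satisfies $\mathbb P(\sqrt n\,\|\hat G_n-F\|_\infty>x)\le2e^{-2x^2}$ for $x>0$.
- Doob's inequality: a non-negative submartingale $S_1,\dots,S_k$ satisfies $\mathbb P(\max_iS_i\ge x)\le\mathbb E S_k/x$ for $x>0$.

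**Lemma 1.** *Let $P,H,Q$ be disjoint non-empty index sets with $v(P,H\cup Q)\ge v(P\cup H,Q)$. Then*

$$\|\hat F_P-\hat F_H\|\ge\tfrac12\|\hat F_P-\hat F_{H\cup Q}\|.$$

*Proof.* Let $p,h,q$ be the sizes of the sets, $I$ their union and $n=|I|$. For a non-empty proper subset $S$ of $I$, put

$$Z_S=|S|(\hat F_S-\hat F_I)=\frac{|S|(n-|S|)}{n}\big(\hat F_S-\hat F_{I\setminus S}\big),$$

so that $\|Z_S\|=\sqrt{|S|(n-|S|)/n}\;v(S,I\setminus S)$. By the hypothesis and the arithmetic-geometric mean inequality,

$$\|Z_{P\cup H}\|\le\sqrt{\Big(1+\frac hp\Big)\Big(1-\frac h{h+q}\Big)}\,\|Z_P\|\le\Big(1+\frac h{2p}-\frac h{2(h+q)}\Big)\|Z_P\|.$$

Since $h(\hat F_P-\hat F_H)=(1+h/p)Z_P-Z_{P\cup H}$, the triangle inequality gives

$$\|\hat F_P-\hat F_H\|\ge\frac12\Big(\frac1p+\frac1{h+q}\Big)\|Z_P\|=\frac12\|\hat F_P-\hat F_{H\cup Q}\|.\qquad\square$$

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent with distribution function $F$, and let $\hat G_h$ be the empirical distribution function of the first $h$ of them. Put $K_h=\|\hat G_h-F\|_\infty$. For every integer $m\ge1$ and $\varepsilon>0$,*

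$$\mathbb P(K_h\ge\varepsilon\text{ for some }m\le h\le n)\le3e^{-m\varepsilon^2}.$$

*Proof.* We may assume $m\le n$. By exchangeability, $\mathbb E[\hat G_h(u)\mid\hat G_{h+1},\dots,\hat G_n]=\hat G_{h+1}(u)$. By Jensen's inequality, $K_h$, and hence $\exp(mK_h^2)$, is a submartingale as $h$ runs down from $n$ to $m$. Doob's inequality bounds the probability by $e^{-m\varepsilon^2}\,\mathbb E\exp(mK_m^2)$, and DKW gives

$$\mathbb E\exp(mK_m^2)=1+\int_0^\infty e^x\,\mathbb P(mK_m^2>x)\,dx\le3.\qquad\square$$

**Proof of Theorem 1.** Put $\eta=(C_1/4)\sqrt{\log T}$, so that $\zeta_T\ge4\eta$. Let $A_T$ be the event that $\|\Delta_j\|\ge\kappa_j$ for all $j\le N$ and that, for all $j\le N+1$,

$$\|\hat F_I-F_j\|_\infty\le\eta/\sqrt{|I|}\quad\text{for every interval }I\text{ in the }j\text{th segment}. \tag{4}$$

There are at most $T^2$ such intervals in total, so DKW gives $\mathbb P(A_T^c)\le\pi_T+2T^{2-C_1^2/8}$.

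Steps 1 and 2 are deterministic and take place on $A_T$. If disjoint intervals $P,Q$ of sizes $p,q$ lie in segments $j,k$, then (4) and the triangle inequality give

$$\bigg|v(P,Q)-\frac{\|F_j-F_k\|}{\sqrt{1/p+1/q}}\bigg|\le\eta\,\frac{p^{-1/2}+q^{-1/2}}{\sqrt{1/p+1/q}}\le\sqrt2\,\eta. \tag{5}$$

**Step 1: each change-point is detected once, in isolation.** Let $a_j=\lceil\theta\delta_j\rceil$, and give $r_j$ the window $W_j=[r_j-a_j+1,\ r_j+a_{j+1}]$.

By (5), an interval with no change-point inside does not fire. An interval that contains $W_j$ and has only $r_j$ inside does fire, because by (5) its contrast at $r_j$ is at least

$$\sqrt{\theta/2}\;\underline m_T-\sqrt2\,\eta\ \ge\ \sqrt{\theta/2}\;\underline m_T-4\sqrt{\log T}\ \ge\ C_2\,\underline m_T>\zeta_T.$$

Call $[s,e]$ *admissible* if it contains the window of every change-point inside it. The interval $[1,T]$ is admissible. Consider a call on an admissible $[s,e]$. If no change-point is inside, the algorithm stops. Otherwise let $r_j$ be the first one inside, and let $[s,c]$ be the shortest right-expanding interval that contains $W_j$. End-points advance by at most $\lambda_T$, and $2a_{j+1}+\lambda_T\le\delta_{j+1}+2$, so

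$$c\le r_j+a_{j+1}+\lambda_T-1\le r_{j+1}-a_{j+1}+1.$$

Thus only $r_j$ is inside $[s,c]$, and all later windows start at or after $c$. In particular $[s,c]$ fires, so the call makes a detection.

If the first interval to fire is a right-expanding $[s,c']$, then $r_j<c'\le c$. It has exactly one change-point inside, and the next interval $[c',e]$ is admissible and has the remaining ones inside. If it is left-expanding, the same argument applies with time reversed, using the last change-point inside $[s,e]$.

By induction, $\hat N=N$. The detecting intervals overlap at most in end-points, so the one with $r_j$ inside produces $\hat r_j$.

**Step 2: a location error forces a large deviation next to $r_j$.** Suppose that $h=|\hat r_j-r_j|\ge1$. Cutting the detecting interval after $\hat r_j$ and after $r_j$ gives three non-empty blocks. Let $H$ be the middle block, of size $h$. Let $P$ be the outer block in the same segment as $H$, and $Q$ the other one, with sizes $p$ and $q$. Write $F$ for the distribution on $P\cup H$ and $G$ for that on $Q$, and put $D=\|\hat F_P-\hat F_{H\cup Q}\|$.

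The contrast at $\hat r_j$ is $v(P,H\cup Q)$. It exceeds $4\eta$, and it is at least the contrast $v(P\cup H,Q)$ at $r_j$. Hence, using Lemma 1,

$$D>4\eta\sqrt{\frac1p+\frac1{h+q}},\qquad\|\hat F_P-\hat F_H\|\ge\frac D2. \tag{6}$$

By (4) and (6), $\|\hat F_P-F\|\le\eta/\sqrt p\le D/4$, and therefore

$$\|\hat F_H-F\|\ge D/4. \tag{7}$$

It remains to bound $D$ from below. Combining (6) with (5) for the pair $P,H$ gives

$$4\eta^2\Big(\frac1p+\frac1{h+q}\Big)<\|\hat F_P-\hat F_H\|^2\le2\eta^2\Big(\frac1p+\frac1h\Big),$$

which forces $q>h$. By (4) and (6), the mixture $\bar G=(hF+qG)/(h+q)$ satisfies

$$\|\hat F_{H\cup Q}-\bar G\|\le\frac{\eta(\sqrt h+\sqrt q)}{h+q}\le\frac{2\eta}{\sqrt{h+q}}\le\frac D2.$$

Passing from $F$ to $\bar G$ through $\hat F_P$ and $\hat F_{H\cup Q}$, we get

$$\frac{\kappa_j}2\le\frac q{h+q}\|F-G\|=\|F-\bar G\|\le\frac D4+D+\frac D2<2D.$$

Together with (7), this yields

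$$\|\hat F_H-F\|_\infty\ge\kappa_j/16. \tag{8}$$

**Step 3: the tail bound.** The block $H$ consists of the last $h$ points of segment $j$ or the first $h$ points of segment $j+1$. Apply Lemma 2, unconditionally, to segment $j$ read backwards and to segment $j+1$ read forwards, with $m=\lceil d\gamma_{j,T}^2\rceil$ and $\varepsilon=\kappa_j/16$. The probability that (8) holds for some such block with $h\ge m$ is at most

$$6\exp(-m\kappa_j^2/256)\le6\exp(-\tilde C_j^2d/256).$$

This proves (2), and a union bound over $j$ gives (3). $\square$

## Appendix B. Uniformity in (A1)

This appendix is needed only if $N$ is unbounded and the probabilities in (A1) are controlled one $j$ at a time. It shows that (A1) as stated in Section 2.2 then holds with $\tilde C_j/4$ and $\underline C/4$ in place of $\tilde C_j$ and $\underline C$, so that Theorem 1 applies.

We use Chernoff's bound [14, Chapter 4]: a sum $S$ of independent indicators with mean $\mu$ satisfies $\mathbb P(|S-\mu|>\mu/2)\le2e^{-\mu/12}$.

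**Lemma 3.** *Let $T\ge3$ and $\underline m_T\ge12\sqrt{\log T}$, and suppose that $\mathbb P(\|\Delta_j\|\ge\kappa_j)\ge1/2$ for each $j\le N$. Then, with probability at least $1-2/T$, we have $\|\Delta_j\|\ge\kappa_j/4$ for all $j\le N$.*

*Proof.* Fix $j$. Write $\kappa=\kappa_j$, $\delta=\min\{\delta_j,\delta_{j+1}\}$ and $M=\|\Delta_j\|_\infty$, so that $\kappa\le M\le1$. Let $Y_t=|\Delta_j(X_t)|$ and $n(y)=\#\{t:Y_t>y\}$. We first show that

$$\mathbb E\,n(y)\ge\delta(M-y),\qquad0\le y<M. \tag{9}$$

Take $u$ with $a=|\Delta_j(u)|>y$, and label $F_j,F_{j+1}$ as $F,G$ so that $G(u)-F(u)=a$. Represent a draw from $G$ as $Z=G^{-1}(U)$, with $U$ uniform. The event $F(u)+y<U\le G(u)$ has probability $a-y$. On it, $Z\le u$ and $G(Z)-F(Z)\ge U-F(u)>y$. At least $\delta$ observations have law $G$, and taking the supremum over $u$ gives (9).

Consider the non-negative levels $y=M-l\kappa/4$, $l=1,2,\dots$. Since $\delta\kappa\ge\delta\kappa^2\ge144\log T$, there are at most $4/\kappa\le T$ of them, and each has $\mathbb E\,n(y)\ge36\log T$. Let $E$ be the event that $\frac12\mathbb E\,n(y)\le n(y)\le\frac32\mathbb E\,n(y)$ at every level. Chernoff's bound gives $\mathbb P(E^c)\le2T^{-2}<1/2$. Hence $E$ contains a realization $Y'$ with $L(Y')\ge\kappa$.

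Let $Y$ be any realization in $E$, and sort both vectors in decreasing order. Their counts satisfy $n'(y)\le3n(y)$ at every level. If $Y'_i>\kappa/4$, some level $y$ lies in $[Y'_i-\kappa/4,\,Y'_i)$. Then $n'(y)\ge i$, so $n(y)\ge\lceil i/3\rceil$. It follows that

$$Y'_i\le Y_{\lceil i/3\rceil}+\kappa/4\quad\text{for all }i.$$

The vector $(Y_{\lceil i/3\rceil})_{i\le T}$ is a sum of three vectors, each obtained from $Y$ by permuting coordinates and setting some to zero. Therefore $\kappa\le L(Y')\le3L(Y)+\kappa/4$, that is, $\|\Delta_j\|\ge\kappa/4$ on $E$. A union bound over the $N<T$ change-points completes the proof. $\square$
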